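# Proximal point algorithms with constant inertial and correction terms that converge on all solvable convex problems in ℝⁿ have finite length

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how far the iterates of a proximal point algorithm with inertial and correction terms can travel. Any finite number of such terms is allowed, with constant coefficients. Suppose that the algorithm converges, from all starting points, for every proper lower semicontinuous convex function on $\mathbb R^n$ that has a minimizer. We prove that the length of each such run is then at most a constant times the initial error, and that its residual is $o(1/k)$. No Lyapunov function, descent property or Kurdyka–Łojasiewicz inequality is assumed. The coefficients with this convergence property form an open set. For quasiconvex functions on $\mathbb R^n$, we prove that a uniform bound on the sum of the squared steps implies a uniform bound on the length. This applies to the algorithm of Izuchukwu, Shehu and Yao for all their parameters. The constants depend on $n$ and on the coefficients, and are not explicit.

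**KEYWORDS** Proximal point algorithm; correction term; inertial extrapolation; finite length; quasiconvex functions

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C25; 90C26; 65K05; 52A20

## 1. Introduction

Let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc), and consider the problem
$$\min_{x\in\mathbb R^n}h(x).\tag{1}$$
For convex $h$, this is the monotone inclusion $0\in\partial h(x)$. A basic method for (1) is the proximal point algorithm (PPA) $y_{k+1}\in\operatorname{prox}_{\lambda h}(y_k)$; see [1]. Alvarez and Attouch [2] studied it with an inertial term. Kim [3] and Maingé [4] each added a correction term. With coefficients that vary with $k$, they obtained the rates $O(1/k)$ and $o(1/k)$ for monotone inclusions.

Izuchukwu, Shehu and Yao [5] used two correction terms and constant coefficients. For (1), their method is
$$\begin{cases}w_k=y_k+\alpha(y_k-y_{k-1})+\delta(1+\alpha)(w_{k-1}-y_k)-\alpha\delta(w_{k-2}-y_{k-1}),\\ y_{k+1}\in\operatorname{prox}_{\lambda h}(w_k).\end{cases}\tag{2}$$
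Their parameters satisfy $0\le\alpha<1$ and $\alpha/(1-\alpha+\alpha^2)<\delta<1$. They give a weak convergence theorem for maximal monotone operators. For continuous quasiconvex functions on a subspace, they state conditions under which the values $h(y_k)$ converge [5, Theorem 4.8].

Such analyses control the sum of the *squared* steps, which does not bound the distance travelled. This suggests a question.

> Do the iterates of (2) have finite length? Could further correction terms produce a method that always converges, but sometimes along an infinitely long path?

The known results on length follow two approaches. The first is geometric and goes back to Manselli and Pucci [6]. Daniilidis, David, Durand-Cartagena and Lemenant [7] proved that bounded *self-contracted* sequences in $\mathbb R^n$ have finite length; see [8] for other norms. These are the sequences with $\|y_j-y_l\|\le\|y_i-y_l\|$ for $i\le j\le l$. This covers the PPA and gradient methods with short steps on convex functions [7,9,10]. Inertia destroys self-contractedness. For $h(x)=x^2/2$, $\lambda=1$, $\alpha=1/2$ and $\delta=0$, method (2) produces $1,\frac12,\frac18,-\frac1{32},-\frac7{128},\dots$, and the last step shown moves away from the limit $0$.

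The second approach covers inertial methods [11,12]. It needs a decreasing energy and a Kurdyka–Łojasiewicz inequality, which can fail for smooth convex functions in the plane [13]. Recently, Ryu [14] showed that the Nesterov flow of a convex function can converge along a path of infinite length. We know of no earlier length bound for a discrete inertial method that holds for all convex functions on $\mathbb R^n$ with a minimizer.

### 1.1. Our contributions

We allow any finite number of inertial and correction terms with constant real coefficients. The functions in this summary are proper and lsc on $\mathbb R^n$ and have a minimizer.

- If the algorithm converges for all convex functions and all starting points, its length on such functions is at most a constant times the initial error. Its residual and objective gap are $O(1/k)$ uniformly, and $o(1/k)$ on each run (Theorem 3.12). Thus the coefficients that guarantee finite length are exactly those that guarantee convergence.
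- These coefficients form an open set (Theorem 3.13).
- On quasiconvex functions, a uniform bound on the sum of the squared steps is equivalent to a uniform bound on the length (Theorem 3.7).
- Method (2) has finite length on quasiconvex functions when $0\le\alpha<1$ and $2\alpha-1<\delta<1$, and on convex functions for all $\alpha,\delta\in[0,1)$ (Section 4).

Two ideas have earlier relatives. Cutting a sequence into blocks that use all available directions resembles the induction of Güntürk and Thao [15] for projections onto finitely many subspaces. Deducing uniform stability from convergence by compactness is in the spirit of Fenichel's uniformity lemma [16]. The additional difficulties here are that the directions form a continuum, and that minimizers may be nonunique or may escape to infinity under rescaling.

### 1.2. Outline

Section 2 collects the tools. Section 3 states the algorithm and proves the main theorems. Section 4 contains applications, Section 5 gives examples that mark the limits of the results, and Section 6 concludes.

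## 2. Preliminaries

**Definition 2.1:** A function is *quasiconvex* if its sublevel sets are convex. We write $\mathcal Q_n$ for the proper lsc quasiconvex functions on $\mathbb R^n$ that have a minimizer, and $\mathcal C_n$ for the convex members of $\mathcal Q_n$. We put
$$\operatorname{prox}_{\lambda h}(w)=\operatorname{argmin}_x\{\lambda h(x)+\tfrac12\|x-w\|^2\}.$$
This set is nonempty for $h\in\mathcal Q_n$. The indicator function of a set $X$ is denoted by $\iota_X$.

**Lemma 2.2:** *Let $h$ be proper, lsc and quasiconvex, and let $y\in\operatorname{prox}_{\lambda h}(w)$. Then $y$ is the projection of $w$ onto $\{h\le h(y)\}$, so that*
$$h(x)\le h(y)\ \Longrightarrow\ \langle w-y,x-y\rangle\le0.\tag{3}$$
*Moreover, $y\in\operatorname{prox}_{\lambda\max\{h,t\}}(w)$ for every $t\le h(y)$.*

**Proof:** A point of $\{h\le h(y)\}$ closer to $w$ would have a smaller proximal objective than $y$. For the last claim, note that $\max\{h,t\}\ge h$, with equality at $y$. ∎

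**Lemma 2.3 ([17, Theorem 24.8]):** *A nonempty set of pairs lies in the graph of the subdifferential of a proper lsc convex function if and only if it is cyclically monotone. This means that $\sum_{i=1}^m\langle u_i,y_{i+1}-y_i\rangle\le0$ for every finite list $(y_i,u_i)$ of its elements, where $y_{m+1}=y_1$.*

For a proper lsc convex $h$, a number $\tau>0$ and an integer $j\ge1$, define
$$\phi_j(x)=\inf\Big\{\|g\|+\frac{\|x-c\|}{j\tau}:\ c\in\mathbb R^n,\ g\in\partial h(c)\Big\}.\tag{4}$$

**Lemma 2.4:** *Let $x_j=\operatorname{prox}_{\tau h}(x_{j-1})$ and $g_j=(x_{j-1}-x_j)/\tau\in\partial h(x_j)$. Then*
$$\|g_j\|\le\phi_j(x_0),\qquad\|x_j-x_0\|\le2j\tau\,\phi_j(x_0).\tag{5}$$

**Proof:** Let $g\in\partial h(c)$. Güler's estimate [18, Lemma 2.2] states that
$$j^2\tau^2\|g_j\|^2+2j\tau\big(h(x_j)-h(c)\big)+\|x_j-c\|^2\le\|x_0-c\|^2.$$
Since $h(x_j)-h(c)\ge\langle g,x_j-c\rangle$, the second and third terms add up to at least $-j^2\tau^2\|g\|^2$. This gives the first bound. In particular, the PPA started at $c$ moves at most $j\tau\|g\|$ in $j$ steps. Nonexpansiveness then gives $\|x_j-x_0\|\le2\|x_0-c\|+j\tau\|g\|$. ∎

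## 3. General method & finite length

**Algorithm 1 (PPA with $r$ inertial and $r$ correction terms)**

1: Fix $r\ge1$, real coefficients $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r$ and $\lambda>0$. Take any $y_{-r},\dots,y_0,w_{-r},\dots,w_{-1}\in\mathbb R^n$.

2: With $v_j=y_j-y_{j-1}$ and $u_j=w_{j-1}-y_j$, compute for $k=0,1,\dots$
$$w_k=y_k+\sum_{i=1}^r\big(\alpha_iv_{k+1-i}+\beta_iu_{k+1-i}\big),\qquad y_{k+1}\in\operatorname{prox}_{\lambda h}(w_k).\tag{6}$$

A *run* is any sequence generated in this way. We measure its steps, and its initial error relative to a point $x^*$, by
$$s_k=\sum_{i=0}^{r-1}\big(\|v_{k-i}\|+\|u_{k-i}\|\big),\qquad R=\|y_0-x^*\|+s_0.$$
The lengths of $\{y_k\}_{k\ge0}$ and $\{w_k\}_{k\ge0}$ are both at most $2\sum_ks_k$. For $p\in\{1,2\}$, we say that $(E_p)$ *holds on a class of functions* if there is a constant $C$ such that
$$\Big(\sum_{k\ge0}s_k^p\Big)^{1/p}\le CR\tag{$E_p$}$$
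for every $h$ in the class, every minimizer $x^*$ of $h$ and every run.

**Assumption 3.1:** For every $h\in\mathcal C_n$, every run satisfies $\liminf_{k\to\infty}s_k=0$.

**Remark 3.2:** Method (2) is the case $r=2$, $\alpha_1=\alpha$, $\alpha_2=0$, $\beta_1=\delta(1+\alpha)$, $\beta_2=-\alpha\delta$. Assumption 3.1 is purely qualitative. It holds whenever $y_k$ and $w_k$ always converge to a common limit.

In the proofs we take $\lambda=1$, replacing $h$ by $\lambda h$. Constants denoted by $C$ may change from line to line and never depend on the function or the run. Intervals of indices consist of integers.

The first equation in (6) is equivalent to
$$v_k+u_k=\sum_{i=1}^r\big(\alpha_iv_{k-i}+\beta_iu_{k-i}\big)\qquad(k\ge1).\tag{7}$$
A *solution of* (7) *on* $[i,l]$ consists of vectors $y_k$ $(i-r\le k\le l)$ and $u_k$ $(i-r<k\le l)$ that satisfy (7) for $i<k\le l$. Put
$$a(\zeta)=1-\sum_{i=1}^r\alpha_i\zeta^i,\qquad b(\zeta)=1-\sum_{i=1}^r\beta_i\zeta^i.$$
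The coefficients are *stable* if $a$ and $b$ have no zeros in the closed unit disc. In that case $\tau:=b(1)/a(1)$ is positive, and we use this $\tau$ in (4).

**Lemma 3.3:** *Assumption 3.1 implies stability. For stable coefficients, there are $C$ and $\rho\in(0,1)$ such that every solution of (7) on $[i,l]$ has the following properties.*

*(i) There are points $z_k$, $k\in[i,l]$, with*
$$\|z_k-y_k\|\le Cs_k,\qquad z_k=z_{k-1}-\tau u_k\quad(k>i).\tag{8}$$

*(ii) For $k\in[i,l]$,*
$$s_k\le C\Big(\rho^{k-i}s_i+\sum_{j=i+1}^k\rho^{k-j}\|u_j\|\Big).\tag{9}$$

*(iii) If $\langle u_k,y_k-c\rangle\ge0$ for $i<k\le l$, then*
$$\max_{k\in[i,l]}\|y_k-c\|^2\le C\Big(\|y_i-c\|^2+\sum_{k=i}^ls_k^2\Big).\tag{10}$$

**Proof:** For $h=0$ and $u_k\equiv0$, equation (7) reads $v_k=\sum\alpha_iv_{k-i}$. If $a$ vanishes somewhere in the closed unit disc, the companion matrix has an eigenvalue of modulus at least one. Choose real initial data that are not annihilated by a corresponding left eigenvector. Then $s_k$ is bounded away from zero, contrary to Assumption 3.1. The same argument with $h=\iota_{\{0\}}$ and $y_k\equiv0$ applies to $b$.

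For (i), take
$$z_k=y_k+\frac1{a(1)}\sum_{j=0}^{r-1}\sum_{m=j+1}^r\big(\alpha_mv_{k-j}+\beta_mu_{k-j}\big)$$
and use (7). Part (ii) is the variation of constants formula for (7), viewed as a stable recursion for $v_k$. For (iii), (8) gives
$$\|z_{k-1}-c\|^2\ge\|z_k-c\|^2+2\tau\langle u_k,z_k-c\rangle\ge\|z_k-c\|^2-Cs_k^2.$$
Sum these inequalities and use (8) again. ∎

### 3.1. From square summability to finite length

In this subsection the coefficients are stable, and constants may also depend on the number $M$ below.

**Definition 3.4:** An *$M$-path* is a solution of (7) on a finite interval, together with real *heights* $h_k$ on that interval, such that:

(P1) $\langle u_k,y_j-y_k\rangle\le0$ whenever $h_j\le h_k$;

(P2) $\sum_{k=i}^ls_k^2\le M^2(\|y_i-y_m\|+s_i)^2$ whenever $[i,l]$ is a subinterval and $m$ is an index of least height in $[i,l]$.

The heights need not decrease. The restriction of an $M$-path to a subinterval $J$ is again an $M$-path. Its *length* and *size* are
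$$\ell(J)=\sum_{k\in J}s_k,\qquad D(J)=\operatorname{diam}\{y_k:k\in J\}+\max_{k\in J}s_k.$$
If $m$ has least height in $J=[i,l]$, then (P1), (P2) and (10) give
$$D(J)\le C(\|y_i-y_m\|+s_i).\tag{11}$$
Applied to $[m,l]$, this yields $\|y_l-y_m\|\le Cs_m$. Hence, for some constant $C_0$,
$$D(J)\le C_0\Big(\|y_i-y_l\|+\max_{k\in J}s_k\Big).\tag{12}$$

**Lemma 3.5:** *For every $\varepsilon>0$ there is $N$ with the following property. If the interval $I$ of an $M$-path is divided into $N$ nonempty intervals $J_1,\dots,J_N$, then*
$$\frac1N\sum_{p=1}^ND(J_p)\le2\varepsilon D(I).$$

**Proof:** We may scale so that $D(I)=1$. Call $J_p$ *large* if $D(J_p)>\varepsilon$, and put $\varepsilon_1=\varepsilon/(2C_0)$. By (P2), at most $M^2/\varepsilon_1^2$ indices have $s_k>\varepsilon_1$. Removing them leaves at most $1+M^2/\varepsilon_1^2$ intervals.

Suppose that two large $J_p$, with first indices $i<i'$, lie in the same remaining interval. Then $D([i,i'])>\varepsilon$, so (12) gives $\|y_i-y_{i'}\|>\varepsilon_1$. A set of diameter at most one in $\mathbb R^n$ contains at most $(1+2/\varepsilon_1)^n$ points with this separation. Thus the number of large $J_p$ is at most some $N_0$ that depends neither on $N$ nor on the path. Take $N\ge N_0/\varepsilon$. ∎

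**Proposition 3.6:** *There is a constant $C$, depending only on $n$, $M$ and the stable coefficients, such that $\ell(J)\le CD(J)$ for every $M$-path on $J$.*

**Proof:** *Step 1: a minimal set of directions.* The *directions* of a path on $J$ are the vectors $u_k/\|u_k\|$ with $k\in J$ and $u_k\neq0$. For a subset $O$ of the unit sphere $\mathbb S$, let $\Gamma(O)$ be the supremum of $\ell(J)/D(J)$ over all $M$-paths of positive size with directions in $O$. By (9), $\Gamma(\emptyset)<\infty$.

Call a compact set $U\subseteq\mathbb S$ *bad* if $\Gamma(O)=\infty$ for every relatively open $O\supseteq U$. Suppose that the proposition fails, so that $\mathbb S$ is bad. The intersection of a chain of bad sets is bad, because each open neighbourhood of the intersection contains a member of the chain. By Zorn's lemma there is a minimal bad set $U$, and $U\ne\emptyset$. We shall construct an open $O\supseteq U$ with $\Gamma(O)<\infty$.

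*Step 2: the choice of $O$.* Let
$$Q=\{x:\langle x,d\rangle\le0\text{ for all }d\in U\},$$
and let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}Q$. By scaling a relative interior point of the cone $Q$, we find $e$ such that $e+x\in Q$ for all $x\in V$ with $\|x\|\le1$. Then $\|\Pi d\|+\langle e,d\rangle\le0$ for all $d\in U$.

The compact set $\{x\in\mathbb S:\|\Pi x\|\le\frac12\}$ does not meet $Q$. Hence there are $d_1,\dots,d_q\in U$, with $q\ge1$, and $\gamma>0$ such that $\max_\nu\langle d_\nu,x\rangle\ge2\gamma$ on this set. Define the caps $B_\nu=\{d\in\mathbb S:\|d-d_\nu\|<\gamma\}$. Then
$$\|\Pi x\|\le\tfrac12\|x\|\ \Longrightarrow\ \text{for some }\nu,\ \ \langle d,x\rangle\ge\gamma\|x\|\ \text{ for all }d\in B_\nu.\tag{13}$$
By minimality, each $U\setminus B_\nu$ has an open neighbourhood $O_\nu$ with $\Gamma(O_\nu)<\infty$. Put $\Gamma_0=\max_\nu\Gamma(O_\nu)$. For $\eta>0$, the set
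$$O=\{d\in\mathbb S:\|\Pi d\|+\langle e,d\rangle<\eta\}\cap\bigcap_\nu(O_\nu\cup B_\nu)$$
is an open neighbourhood of $U$. The constants below may depend on $e$, $\gamma$ and $\Gamma_0$, but not on $\eta$.

*Step 3: motion along $V$.* Take an $M$-path on $J$ with directions in $O$. The vectors $\Pi y_k,\Pi u_k$ also solve (7). Let $\ell_V$ denote the length of this projected solution. By (8), $\|\sum_{k\in J}u_k\|\le CD(J)$, so
$$\sum_{k\in J}\|\Pi u_k\|\le-\Big\langle e,\sum_{k\in J}u_k\Big\rangle+\eta\,\ell(J)\le CD(J)+\eta\,\ell(J).$$
Applying (9) to the projected solution, we obtain
$$\ell_V(J)\le C\big(D(J)+\eta\,\ell(J)\big).\tag{14}$$

*Step 4: blocks.* Starting from the left, cut $J$ into shortest consecutive blocks $J_1,\dots,J_P$ such that each block has a direction in every cap $B_\nu$. A possibly empty remainder misses some cap.

An interval that misses $B_\nu$ has all its directions in $O_\nu$. This applies to the remainder, and to each block with its last index removed. With $\Sigma=\sum_pD(J_p)$, it follows that
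$$\ell(J)\le(\Gamma_0+1)\Sigma+\Gamma_0D(J).\tag{15}$$

Let $I_p=J_p\cup\dots\cup J_{p+N-1}$, where $N$ will be chosen shortly. Let $i$ be the first index of $I_p$, let $m$ have least height in $I_p$, and put $x=y_m-y_i$. If $\|\Pi x\|>\frac12\|x\|$, then $\|x\|\le2\ell_V(I_p)$. Otherwise (13) provides $k\in J_p$ whose direction $d$ satisfies $\langle d,x\rangle\ge\gamma\|x\|$. By (P1), $\langle d,y_m-y_k\rangle\le0$. Hence
$$\gamma\|x\|\le\langle d,y_k-y_i\rangle\le D(J_p).$$
In both cases, (11) gives
$$D(I_p)\le C_1\big(D(J_p)+\ell_V(I_p)\big),\tag{16}$$
with $C_1$ independent of $N$ and $\eta$.

*Step 5: summation.* Take $N$ from Lemma 3.5 with $\varepsilon=1/(4C_1)$. By (16),
$$\frac1N\sum_{j=p}^{p+N-1}D(J_j)\le\tfrac12D(J_p)+\tfrac12\ell_V(I_p)\qquad(1\le p\le P-N+1).$$
Sum over $p$. On the left, all but at most $2N$ blocks receive total weight one. On the right, each index belongs to at most $N$ of the intervals $I_p$. Therefore
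$$\Sigma\le4ND(J)+N\ell_V(J),$$
which also holds trivially if $P<N$. Together with (14) and (15), this gives
$$\ell(J)\le C_2\big(D(J)+\eta\,\ell(J)\big),$$
with $C_2$ independent of $\eta$. For $\eta=1/(2C_2)$ we get $\Gamma(O)\le2C_2$. This contradicts the badness of $U$. ∎

**Theorem 3.7:** *Fix any coefficients in Algorithm 1, and let $\mathcal F$ be $\mathcal C_n$ or $\mathcal Q_n$. Then $(E_2)$ holds on $\mathcal F$ if and only if $(E_1)$ does. In that case, for each run on $h\in\mathcal F$, the sequences $y_k$ and $w_k$ converge to a common point $\bar y$. It satisfies $\bar y\in\operatorname{prox}_{\lambda h}(\bar y)$ and $h(y_k)\to h(\bar y)$.*

**Proof:** Clearly $(E_1)$ implies $(E_2)$. Suppose that $(E_2)$ holds with constant $M$. Then Assumption 3.1 holds, so the coefficients are stable.

Take a run and put $h_k=h(y_k)$ for $k\in[1,T]$. Property (P1) follows from (3). Let $m$ have least height in $[i,l]\subseteq[1,T]$. By Lemma 2.2, the part of the run on $[i,l]$ is the beginning of a run for $\max\{h,h_m\}$. This function belongs to $\mathcal F$ and is minimized at $y_m$. Thus $(E_2)$ gives (P2).

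By (3), (10) and $(E_2)$, we have $D([1,T])\le CR$. Proposition 3.6 now gives $\sum_{k=1}^Ts_k\le CR$ for every $T$, which proves $(E_1)$.

It follows that $y_k$ and $w_k$ have a common limit $\bar y$. For every $x$ we have $h(y_{k+1})\le h(x)+\frac12\|x-w_k\|^2$. Taking $x=\bar y$ and using lower semicontinuity shows that $h(y_k)\to h(\bar y)$. Passing to the limit for arbitrary $x$ gives $\bar y\in\operatorname{prox}_h(\bar y)$. ∎

### 3.2. From convergence to finite length

Assumption 3.1 is in force up to and including Proposition 3.11. The aim is to derive $(E_2)$ on $\mathcal C_n$.

An *orbit* is a solution of (7) on $[0,T]$, $T\le\infty$, such that $u_k\in\partial h(y_k)$ for all $k\ge0$ and some proper lsc convex $h$. This function need not have a minimizer. Every infinite orbit is a run, and every run on a convex function is an orbit from index $1$ onward.

Along an orbit, monotonicity gives $\langle u_{k+1}-u_k,v_{k+1}\rangle\ge0$. So $\|v_{k+1}\|$ and $\|u_{k+1}-u_k\|$ are both at most $\|v_{k+1}+u_{k+1}-u_k\|$. By (7), there is therefore a constant $G\ge1$ with
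$$s_{k+1}\le Gs_k.\tag{17}$$

By Lemma 2.3, orbits are preserved by shifting the index, translating the $y_k$, multiplying all vectors by a positive number, and taking termwise limits. By (17), every sequence of orbits with $\|y_0\|+s_0$ bounded has a termwise convergent subsequence. We pass to such subsequences without further comment.

**Lemma 3.8:** *Let an orbit of $h$ satisfy $s_j\le\sigma$ on $[0,T]$. If $m\ge1$, $k\ge2m$ and $k+m\le T$, then*
$$\|y_{k+m}-y_k\|\le4m\tau\,\phi_k(y_0)+C\sigma\sqrt m.$$

**Proof:** Fix $i$, and start the PPA of Lemma 2.4 at $x_0=y_i$. Then $\|g_j\|\le\phi_j(y_i)\le\|u_i\|\le\sigma$. The differences $e_j=z_{i+j}-x_j$ satisfy $e_{j-1}=e_j+\tau(u_{i+j}-g_j)$. Since $\langle u_{i+j}-g_j,y_{i+j}-x_j\rangle\ge0$, we obtain
$$\|e_{j-1}\|^2\ge\|e_j\|^2+2\tau\langle u_{i+j}-g_j,z_{i+j}-y_{i+j}\rangle\ge\|e_j\|^2-C\sigma^2.$$
Also $\|e_0\|\le C\sigma$. Hence
$$\|y_{i+j}-x_j\|\le C\sigma\sqrt j\qquad(1\le j\le T-i).\tag{18}$$
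Using the pair $(x_j,g_j)$ in (4), and then (5), we find for all $j'\ge1$ that
$$\phi_{j'}(y_{i+j})\le\phi_j(y_i)+C\sigma\sqrt j/j'.\tag{19}$$

Choose $q\ge1$ with $(2^{q+1}-2)m\le k<(2^{q+2}-2)m$. Put $j_\nu=2^\nu m$ for $0\le\nu<q$, and define $j_q$ by $k=j_1+\dots+j_q$. Then $k/2\le j_q<3\cdot2^qm$. Applying (19) $q$ times gives
$$\phi_m(y_k)\le\phi_{j_q}(y_0)+C\sigma\sum_{\nu=1}^q\frac{\sqrt{j_\nu}}{j_{\nu-1}}\le2\phi_k(y_0)+\frac{C\sigma}{\sqrt m}.$$
Finally, (18) with $i=k$ and (5) give $\|y_{k+m}-y_k\|\le2m\tau\phi_m(y_k)+C\sigma\sqrt m$. ∎

**Lemma 3.9:** *For any constants $K>1$ and $C>0$, no infinite orbit satisfies*
$$1/K\le s_k\le1,\qquad\|y_{k+m}-y_k\|\le C\sqrt m\qquad(k,m\ge0).\tag{20}$$

**Proof:** Suppose that such orbits exist. Choose one, with function $h$, for which $W=\operatorname{span}\{u_k:k\ge0\}$ has least dimension.

Suppose first that some unit vector $e\in W$ satisfies $\langle u_k,e\rangle\le0$ for all $k\ge0$. By (8) and (20),
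$$\sum_{k=1}^{p^3}|\langle u_k,e\rangle|=O(p^{3/2}).$$
Divide $[1,p^3]$ into $p^2$ intervals of $p$ indices. On one of them the sum is $O(p^{-1/2})$. Shift and translate these pieces, and let $p\to\infty$. The limit is an infinite orbit that satisfies (20) and has $u_k\in W\cap e^\perp$ for all $k\ge0$. This contradicts the choice of $W$.

Thus every unit vector $e\in W$ has $\langle u_k,e\rangle>0$ for some $k$. By compactness, finitely many indices $k$ suffice. The function
$$\tilde h(x)=\sup_{k\ge0}\{h(y_k)+\langle u_k,x-y_k\rangle\}$$
is therefore coercive on $W$ and invariant under translations in $W^\perp$. It is lsc and convex, satisfies $\tilde h\le h$, and agrees with $h$ at each $y_k$. Hence $\tilde h\in\mathcal C_n$ and $u_k\in\partial\tilde h(y_k)$. Assumption 3.1 now contradicts $s_k\ge1/K$. ∎

**Lemma 3.10:** *For every $K>1$ there are $N\ge1$ and $\kappa\in(0,1/K]$ with the following property. If $T\ge N$ and an orbit of $h$ satisfies*
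$$s_k\le\sigma\ \text{ on }[0,T],\qquad s_k\ge\sigma/K\ \text{ on }[T-N,T],$$
*then $\phi_T(y_0)\ge\kappa\sigma$. The same holds for the orbits of all coefficient vectors within distance $\kappa$ of the given one.*

**Proof:** Stability persists under small changes of the coefficients, and $\tau$ varies continuously. The estimates (8) and (17) and Lemma 3.8 use only stability, and their constants are locally uniform.

If the lemma fails, then for each large $p$ there is a counterexample with $N=2p$, $\kappa=1/p$ and $\sigma=1$. For $k\in[T-p,T]$ we have $k\ge T/2\ge p$, so $\phi_k(y_0)\le2\phi_T(y_0)<2/p$. Shift and translate the pieces on $[T-p,T]$, and let $p\to\infty$. By Lemma 3.8, the limit is an infinite orbit for the given coefficients that satisfies (20). This contradicts Lemma 3.9. ∎

The next proposition plays the role that a Lyapunov function usually plays.

**Proposition 3.11:** *There is $M\ge1$ such that $s_l\le Ms_i$ for every orbit and all $0\le i\le l$.*

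**Proof:** Let $\mathcal O_j$ be the set of finite orbits for which there are unit vectors $e_1,\dots,e_j$ with
$$\langle e_\mu,e_\nu\rangle\le0\quad(\mu\ne\nu),\qquad\langle u_k,e_\nu\rangle\le0\quad\text{for all }\nu\text{ and all }k\ge0.$$
Let $M_j$ be the supremum of $s_T/s_0$ over the orbits in $\mathcal O_j$ with $s_0>0$, where $T$ is the last index. We put $M_j=0$ if there is no such orbit.

The vectors $e_\nu$ are at mutual distance at least $\sqrt2$, so $\mathcal O_j$ is empty for large $j$. The set $\mathcal O_0$ contains every finite orbit. It therefore suffices to show that $M_{j+1}<\infty$ implies $M_j<\infty$.

Fix $K>\max\{1,M_{j+1}\}$, and take $N$ and $\kappa$ from Lemma 3.10. Call $k$ a *jump index* if $s_{k+i}>Ks_k$ for some $i\in[1,N]$. By (17), a jump index has $s_k>0$.

*Claim 1. If $s_i<\kappa\theta$ and $s_l\ge\theta$ for some $l>i$, then there is a jump index $k\in[i,l-1]$ with $G^{-N}\theta\le s_k<\theta$.*

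Take the first such $l$. If $l-i\le N$, then $k=i$ is a jump index, because $\kappa\le1/K$. Otherwise apply Lemma 3.10 on $[i,l]$ with $\sigma=s_l$. Since $\phi_{l-i}(y_i)\le\|u_i\|<\kappa\sigma$, some $k\in[l-N,l-1]$ has $s_k<s_l/K$. In both cases, the bounds on $s_k$ follow from (17) and the choice of $l$.

*Claim 2. There is $B$ such that, for every orbit in $\mathcal O_j$, each jump index $k$ with $s_k\ge Bs_0$ satisfies $\|y_k-y_0\|\le Bs_k$.*

Suppose not. After translating and scaling, we obtain orbits in $\mathcal O_j$ and jump indices $k$ with
$$y_k=0,\qquad s_k=1,\qquad s_0\to0,\qquad\|y_0\|\to\infty.$$
We may assume that $s_{k+i}>K$ for a fixed $i\le N$. We may also assume that the pieces on $[k,k+i]$ converge, that the vectors $e_1,\dots,e_j$ converge, and that $y_0/\|y_0\|$ tends to a unit vector $e_{j+1}$.

By (8), $z_0-z_k=\tau(u_1+\dots+u_k)$, so $\langle z_0-z_k,e_\nu\rangle\le0$ for $\nu\le j$. Also $z_0-z_k=y_0+O(1)$. In the limit we get $\langle e_{j+1},e_\nu\rangle\le0$.

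For $l\in[k,k+i]$, monotonicity gives $\langle u_l-u_0,y_l-y_0\rangle\ge0$. Divide by $\|y_0\|$ and use $u_0\to0$. In the limit we get $\langle u_l,e_{j+1}\rangle\le0$.

The limiting piece thus belongs to $\mathcal O_{j+1}$, and its step size grows by a factor of at least $K>M_{j+1}$. This contradiction proves Claim 2.

Now suppose that $M_j=\infty$. After translating and scaling, there are orbits in $\mathcal O_j$ with $y_0=0$, $s_0\to0$ and $s_T\to\infty$. In each of them, let $t$ be the *last* index with $\|y_t\|+s_t\le1$. By (17), $T-t\to\infty$. So the pieces that start at $t$ converge to an infinite orbit.

Since $(y_0,u_0)\to(0,0)$, the pairs of the limit orbit remain cyclically monotone when $(0,0)$ is added. By Lemma 2.3, the limit is an orbit of a convex function minimized at $0$. Assumption 3.1 therefore applies to it.

Put $\theta=1/(B+1)$. It follows that there is $i\ge1$ such that $s_{t+i}<\kappa\theta$ for all sufficiently late orbits of the sequence. Claim 1 gives a jump index $k>t$ with $G^{-N}\theta\le s_k<\theta$. Since $s_0\to0$, Claim 2 eventually applies and gives
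$$\|y_k\|+s_k\le(B+1)s_k<1.$$
This contradicts the choice of $t$. ∎

**Theorem 3.12:** *Fix $n$ and any coefficients in Algorithm 1. The following statements are equivalent.*

*(a) Assumption 3.1 holds.*

*(b) For every $h\in\mathcal C_n$ and every run, $y_k$ and $w_k$ converge to a common minimizer of $h$.*

*(c) The length bound $(E_1)$ holds on $\mathcal C_n$.*

*In this case there is $C$, depending only on $n$ and the coefficients, such that every run on $h\in\mathcal C_n$ satisfies*
$$s_k\le\frac{CR}{k},\qquad h(y_k)-\min h\le\frac{CR^2}{\lambda k}\qquad(k\ge1).\tag{21}$$
*On each run, both left-hand sides are summable and are $o(1/k)$.*

**Proof:** The implications (c)⇒(b)⇒(a) are clear, since the fixed points of a convex proximal map are minimizers. Assume (a). By Theorem 3.7, it suffices to prove $(E_2)$.

Take a run and a minimizer $x^*$. By (3),
$$\|u_1\|^2+\|y_1-x^*\|^2\le\|w_0-x^*\|^2\le CR^2,$$
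so $s_1\le CR$. Put $k_0=1$, and let $k_{p+1}$ be the first $k>k_p$ with $s_k\le s_{k_p}/2$. This index exists by (a), or by (17) if $s_{k_p}=0$. Write $\sigma_p=s_{k_p}$, so that $\sigma_p\le2^{-p}CR$.

By Proposition 3.11, $\sigma_p/2\le s_k\le M\sigma_p$ on $[k_p,k_{p+1}-1]$. Apply Lemma 3.10 to this piece with $K=2M$, and note that $\phi_j(x)\le\|x-x^*\|/(j\tau)$. Either $k_{p+1}-k_p\le N$, or
$$(k_{p+1}-k_p-1)\,\tau\kappa M\sigma_p\le\|y_{k_p}-x^*\|.$$
In both cases,
$$\sum_{k=k_p}^{k_{p+1}-1}s_k^2\le C\sigma_p\big(\sigma_p+\|y_{k_p}-x^*\|\big).$$

Fix $T$ and put $\Delta=\max_{0\le k\le T}\|y_k-x^*\|$. Summing over the $p$ with $k_p\le T$ gives
$$\sum_{k=0}^Ts_k^2\le CR(R+\Delta).$$
By (10), $\Delta^2\le CR(R+\Delta)$, and so $\Delta\le CR$. This proves $(E_2)$, and hence (c).

By Proposition 3.11, $ks_k\le2M\sum_{k/2\le j\le k}s_j$. By (c), the right-hand side is at most $CR$ and tends to zero. Finally,
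$$h(y_k)-h(x^*)\le\langle u_k,y_k-x^*\rangle\le CRs_k,$$
which gives the remaining assertions. ∎

### 3.3. Perturbation of the coefficients

**Theorem 3.13:** *For fixed $n$ and $r$, the coefficient vectors that satisfy the conditions of Theorem 3.12 form an open subset of $\mathbb R^{2r}$.*

**Proof:** Fix such a vector. Take $M$ from Proposition 3.11, and take $N$ and $\kappa$ from Lemma 3.10 with $K=2M$.

For all sufficiently close coefficient vectors, no orbit has a jump index. Otherwise a limit of normalized pieces would be an orbit for the given coefficients with growth factor at least $2M$. Claim 1 in the proof of Proposition 3.11 uses only (17) and Lemma 3.10, so it holds for these nearby vectors. Their orbits therefore satisfy $s_l\le s_i/\kappa$ for $i\le l$.

Apply Lemma 3.10 again with $K=2/\kappa$, and shrink the neighbourhood accordingly. Consider an infinite orbit of some $h\in\mathcal C_n$ for a nearby vector. If $s_k\ge s_0/2>0$ for all $k$, the lemma bounds $\phi_T(y_0)$ away from zero as $T\to\infty$. This is impossible, since $h$ has a minimizer. So the step size eventually halves. Repeating the argument gives $\liminf s_k=0$. ∎

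## 4. Applications

### 4.1. Application to quasiconvex minimization

The following criterion extends the usual energy argument for nonconvex inertial methods (compare [11,12]) to Algorithm 1. Theorem 3.7 then takes the place of the Kurdyka–Łojasiewicz inequality.

**Theorem 4.1:** *If $|a(\zeta)-b(\zeta)|<|a(\zeta)|$ for all $|\zeta|\le1$, then $(E_1)$ holds on $\mathcal Q_n$ for every $n$.*

**Proof:** The hypothesis implies stability, and $\chi:=\max_{|\zeta|\le1}|1-b(\zeta)/a(\zeta)|<1$. Put $p_k=u_k+v_k=w_{k-1}-y_{k-1}$, and let $|\cdot|_T$ denote the $\ell^2$ norm on $[1,T]$.

By (7), the sequence $p$ is the sum of two terms. One is the response to $(u_k)_{k\ge1}$ of the causal filter with transfer function $1-b/a$. The other is the exponentially decaying response to the initial data. Parseval's identity gives
$$|p|_T\le\chi|u|_T+Cs_0.$$

The definition of the proximal step gives
$$h(y_1)+\tfrac12\|u_1\|^2\le h(x^*)+\tfrac12\|w_0-x^*\|^2$$
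and, for $k\ge2$,
$$h(y_k)+\tfrac12\|u_k\|^2\le h(y_{k-1})+\tfrac12\|p_k\|^2.$$
Summing and using $h(y_T)\ge h(x^*)$, we get $|u|_T\le\|w_0-x^*\|+|p|_T$. Hence $(1-\chi)|u|_T\le CR$. Now (9) yields $(E_2)$, and Theorem 3.7 applies. ∎

**Theorem 4.2:** *Let $0\le\alpha<1$ and $2\alpha-1<\delta<1$. Let $X\subseteq\mathbb R^n$ be closed and convex, and let $h$ be proper, lsc and quasiconvex with $X\cap\operatorname{dom}h\ne\emptyset$. Consider a run of (2) for $h+\iota_X$. Suppose that some $x^*\in X$ satisfies $h(x^*)\le h(y_k)$ for all $k\ge1$. Then*
$$\sum_{k\ge0}s_k\le C(n,\alpha,\delta)\,R.$$
*Moreover, $y_k$ converges to a fixed point $\bar y$ of $\operatorname{prox}_{\lambda(h+\iota_X)}$, and $h(y_k)\to h(\bar y)$.*

**Proof:** For method (2),
$$1-\frac{b(\zeta)}{a(\zeta)}=\zeta\Big(\delta-\frac{\alpha(1-\delta)}{1-\alpha\zeta}\Big).$$
For $|\zeta|\le1$, the bracket lies in the disc whose diameter is the real segment
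$$\Big[\frac{\delta-\alpha}{1-\alpha},\ \delta-\frac{\alpha(1-\delta)}{1+\alpha}\Big]\subset(-1,1).$$
So Theorem 4.1 applies. By Lemma 2.2, the run is also a run for $\max\{h+\iota_X,h(x^*)\}\in\mathcal Q_n$, which is minimized at $x^*$. This gives the length bound. The last paragraph of the proof of Theorem 3.7, applied to $h+\iota_X$, gives the rest. ∎

**Remark 4.3:** The parameters of [5] satisfy $\delta>\alpha>2\alpha-1$, and the hypothesis on $x^*$ is the one made in [5, Theorem 4.8]. Compared with that theorem, the conclusion is strengthened from convergence of the values to finite length of the iterates. Continuity of $h$ is not needed. The constraint set need not be a linear subspace, as it is in [5], which follows [19].

### 4.2. Application to nested projections and variable proximal parameters

As observed in [5], the substitution $x_k=y_k+\delta u_k$ turns the first line of (2) into
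$$w_k=x_k+\alpha(x_k-x_{k-1}),\qquad x_{k+1}=w_k-(1-\delta)u_{k+1}.\tag{22}$$
In the next result the sets may be visited in any order, so no descent is assumed.

**Theorem 4.4:** *Let $0\le\alpha<1$, $\delta<1$ and*
$$(1+\delta)(1-\alpha)^2>(1-\delta)\alpha(1+\alpha).\tag{23}$$
*Let $X_1,X_2,\dots\subseteq\mathbb R^n$ be closed convex sets with a common point $x^*$, any two of which are comparable under inclusion. Replace the proximal step in (2) by the projection $y_{k+1}=P_{X_{k+1}}(w_k)$. Then $\sum_ks_k\le C(n,\alpha,\delta)R$.*

*In particular, this bound holds for (2) on $h\in\mathcal Q_n$, with $x^*$ a minimizer, when $\lambda$ is replaced by arbitrary numbers $\lambda_k>0$.*

**Proof:** We first bound the squared steps by the argument of Alvarez and Attouch [2]. Put
$$\mu=\frac{1+\delta}{1-\delta}>0,\qquad d_k=x_k-x_{k-1},\qquad\psi_k=\|x_k-x^*\|^2.$$
From (22) and $\langle u_{k+1},y_{k+1}-x^*\rangle\ge0$ we get
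$$\psi_{k+1}\le(1+\alpha)\psi_k-\alpha\psi_{k-1}+\alpha(1+\alpha)\|d_k\|^2-\mu\|d_{k+1}-\alpha d_k\|^2.$$
Also $\|d_{k+1}-\alpha d_k\|^2\ge(1-\alpha)(\|d_{k+1}\|^2-\alpha\|d_k\|^2)$. Therefore
$$H_k=\psi_k-\alpha\psi_{k-1}+\big(\alpha(1+\alpha)+\mu\alpha(1-\alpha)\big)\|d_k\|^2$$
satisfies
$$H_{k+1}\le H_k-\big(\mu(1-\alpha)^2-\alpha(1+\alpha)\big)\|d_{k+1}\|^2.$$
The last coefficient is positive by (23). From $\psi_k\le\alpha\psi_{k-1}+H_0$ we get $\psi_k\le CR^2$, and hence $H_k\ge-CR^2$. Thus $\sum\|d_k\|^2\le CR^2$. Since
$$(1-\delta)u_{k+1}=\alpha d_k-d_{k+1},\qquad v_k=d_k-\delta(u_k-u_{k-1}),$$
it follows that $\sum s_k^2\le CR^2$.

By Lemma 2.2, proximal steps with arbitrary parameters are projections onto sublevel sets. This reduces the last assertion of the theorem to the first. It also shows that Assumption 3.1 holds, so the coefficients are stable.

On $[1,T]$, choose heights such that $h_j\le h_k$ exactly when $X_j\subseteq X_k$. Then (P1) holds. If $m$ has least height in $[i,l]$, then $y_m$ belongs to all of $X_i,\dots,X_l$. The estimate above, applied on $[i,l]$ with $y_m$ in place of $x^*$, gives (P2). Proposition 3.6 and (10) complete the proof. ∎

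The parameters of [5] satisfy (23), because for them $\mu(1-\alpha)^2>1+\alpha^2>\alpha(1+\alpha)$.

### 4.3. Application to convex minimization and momentum methods

**Theorem 4.5:** *For all $\alpha,\delta\in[0,1)$ and all $n$, method (2) satisfies $(E_1)$ and (21) on $\mathcal C_n$.*

**Proof:** We verify Assumption 3.1 by a standard estimate; see [20] for the convergence theory of (22). Let $F$ be the Moreau envelope of $h$. It is convex and bounded below, its gradient is $1$-Lipschitz, and $u_{k+1}=\nabla F(w_k)$. Since $0<1-\delta\le1$, convexity and the descent lemma give
$$F(x_{k+1})+\frac{\|x_{k+1}-x_k\|^2}{2(1-\delta)}\le F(x_k)+\frac{\alpha^2\|x_k-x_{k-1}\|^2}{2(1-\delta)}.$$
Hence $x_{k+1}-x_k\to0$, and (22) gives $s_k\to0$. Apply Theorem 3.12. ∎

Correction terms also represent explicit gradient steps. For a convex function $F$ with $L$-Lipschitz gradient, consider
$$x_{k+1}=x_k+\sum_{i=1}^q\alpha_i(x_{k+1-i}-x_{k-i})-\frac1L\sum_{i=0}^q\gamma_i\nabla F(x_{k-i}).\tag{24}$$
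This includes the heavy ball method and Nesterov's method with constant momentum.

**Theorem 4.6:** *Fix $n$, $L$ and the coefficients in (24). Suppose that $x_k$ converges to a minimizer, from all starting points, for every $F\in\mathcal C_n$ with $L$-Lipschitz gradient. For such an $F$ and a minimizer $x^*$, put $R_0=\max_{-q\le i\le0}\|x_i-x^*\|$. Then*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le CR_0,$$
*and, for $k\ge1$,*
$$\|\nabla F(x_k)\|\le\frac{CLR_0}k,\qquad F(x_k)-\min F\le\frac{CLR_0^2}k.$$
*Here $C$ depends only on $n$ and the coefficients.*

**Proof:** The functions $F$ in question are exactly the Moreau envelopes, with parameter $\lambda=1/L$, of the functions $h\in\mathcal C_n$; see [21]. Put
$$w_k=x_k,\qquad u_{k+1}=\nabla F(x_k)/L,\qquad y_{k+1}=x_k-u_{k+1}=\operatorname{prox}_{\lambda h}(x_k).$$
Then $x_{k+1}-x_k=v_{k+2}+u_{k+2}-u_{k+1}$. So (24) is equation (7) at index $k+2$, with $r=q+1$, $\alpha_{q+1}=0$ and
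$$b(\zeta)=(1-\zeta)a(\zeta)+\sum_{i=0}^q\gamma_i\zeta^{i+1}.$$
Every run of Algorithm 1 with these coefficients obeys (24) after finitely many steps. Hence Assumption 3.1 holds.

Conversely, a sequence (24) gives a run that starts at index $1$, if we set $y_{-q}=y_{1-q}$. Its initial error is at most $CR_0$. Theorem 3.12 gives the bounds on the length and the gradient. The last bound follows from $F(x_k)-F(x^*)\le\|\nabla F(x_k)\|\,\|x_k-x^*\|$. ∎

**Remark 4.7:** For the heavy ball method, $O(1/k)$ bounds on the objective gap are known in parameter regions where a Lyapunov function has been found [22–24]. For some other parameters the method can cycle [25]. In fixed dimension, Theorem 4.6 gives finite length and last-iterate rates on the whole convergence region, without needing a description of that region.

## 5. Illustrations

The following examples are analytic, and no numerical experiments are used. We take $\lambda=1$.

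**Example 5.1 (The order in (21) is exact):** Fix stable coefficients, an index $k\ge1$ and a unit vector $e$. Let $\varepsilon=1/(2k\tau)$ and $h=\varepsilon\|\cdot\|$. The vectors $y_j=(1-j\tau\varepsilon)e$ and $u_j=\varepsilon e$, for $j\le k$, form the beginning of a run with $R\le C$. Here $s_k\ge\varepsilon$ and $h(y_k)-\min h=\varepsilon/2$. So no convergent choice of constant coefficients improves the worst-case order $1/k$ in (21).

**Example 5.2 (Variable coefficients):** Kim's method [3] uses
$$w_k=y_k+\frac{k-1}{k+1}(y_k-y_{k-1})+\frac{k-1}{k+1}(w_{k-2}-y_{k-1})\qquad(k\ge1).$$
Its residual is $O(1/k)$ on every solvable maximal monotone inclusion. Take $n=1$, $h=\iota_{\{0\}}$ and $y_0=w_0=w_{-1}=1$. Then $w_{2j}=1/(2j+1)$ and $w_{2j+1}=0$. The steps are square summable, but $\{w_k\}$ has infinite length.

**Example 5.3 (Monotone operators):** Let $A$ be $\varepsilon$ times the rotation of $\mathbb R^2$ by a right angle. The PPA $y_{k+1}=(I+A)^{-1}y_k$ has $\|y_k\|=(1+\varepsilon^2)^{-k/2}\|y_0\|$ and $\|v_k\|=\varepsilon\|y_k\|$. Hence
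$$\sum_{k\ge1}\|v_k\|^2=\|y_0\|^2,\qquad\sum_{k\ge1}\|v_k\|\ge\frac{2\|y_0\|}{\varepsilon}.$$
So the uniform length bound does not extend to maximal monotone operators, even in the plane.

**Example 5.4 (Infinite dimension):** Güler [18] constructed a convex function on $\ell^2$ with a minimizer for which the PPA converges weakly but not strongly. That run has infinite length.

## 6. Conclusion

For convex minimization in $\mathbb R^n$, a proximal point algorithm with constant inertial and correction coefficients has only two possible behaviours. Either its steps stay bounded away from zero on some solvable problem, or all its runs on solvable problems have uniformly bounded length relative to the initial error. The second behaviour persists under small changes of the coefficients and has worst-case rate of order $1/k$.

For quasiconvex functions we derived finite length from the estimate $(E_2)$, which method (2) satisfies when $0\le\alpha<1$ and $2\alpha-1<\delta<1$. We have not shown that convergence alone suffices for this larger class. Our proofs use compactness, so explicit bounds on the constants and on their growth with $n$ also remain open.

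## References

[1] Rockafellar RT. Monotone operators and the proximal point algorithm. SIAM J Control Optim. 1976;14:877–898.

[2] Alvarez F, Attouch H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 2001;9:3–11.

[3] Kim D. Accelerated proximal point method for maximally monotone operators. Math Program. 2021;190:57–87.

[4] Maingé P-E. Accelerated proximal algorithms with a correction term for monotone inclusions. Appl Math Optim. 2021;84:2027–2061.

[5] Izuchukwu C, Shehu Y, Yao J-C. Convergence results for proximal point algorithm with inertial and correction terms. Appl Anal. 2025;104(9):1732–1752.

[6] Manselli P, Pucci C. Maximum length of steepest descent curves for quasi-convex functions. Geom Dedicata. 1991;38:211–227.

[7] Daniilidis A, David G, Durand-Cartagena E, Lemenant A. Rectifiability of self-contracted curves in the Euclidean space and applications. J Geom Anal. 2015;25:1211–1239.

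[8] Stepanov E, Teplitskaya Y. Self-contracted curves have finite length. J Lond Math Soc. 2017;96:455–481.

[9] Gupta C, Balakrishnan S, Ramdas A. Path length bounds for gradient descent and flow. J Mach Learn Res. 2021;22(68):1–63.

[10] Böhm A, Daniilidis A. Ubiquitous algorithms in convex optimization generate self-contracted sequences. J Convex Anal. 2022;29:119–128.

[11] Ochs P, Chen Y, Brox T, Pock T. iPiano: inertial proximal algorithm for nonconvex optimization. SIAM J Imaging Sci. 2014;7:1388–1419.

[12] Boţ RI, Csetnek ER, László SC. An inertial forward–backward algorithm for the minimization of the sum of two nonconvex functions. EURO J Comput Optim. 2016;4:3–25.

[13] Bolte J, Daniilidis A, Ley O, Mazet L. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans Amer Math Soc. 2010;362:3319–3363.

[14] Ryu EK. Nesterov flow may travel infinitely long to converge to a minimizer. 2026. arXiv:2604.06651.

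[15] Güntürk CS, Thao NT. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. 2019. arXiv:1901.07516.

[16] Fenichel N. Persistence and smoothness of invariant manifolds for flows. Indiana Univ Math J. 1971;21:193–226.

[17] Rockafellar RT. Convex analysis. Princeton: Princeton University Press; 1970.

[18] Güler O. On the convergence of the proximal point algorithm for convex minimization. SIAM J Control Optim. 1991;29:403–419.

[19] Grad SM, Lara F, Marcavillaca RT. Relaxed-inertial proximal point type algorithms for quasiconvex minimization. J Global Optim. 2023;85:615–635.

[20] Attouch H, Cabot A. Convergence rate of a relaxed inertial proximal algorithm for convex minimization. Optimization. 2020;69:1281–1312.

[21] Bauschke HH, Combettes PL. The Baillon–Haddad theorem revisited. J Convex Anal. 2010;17:781–787.

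[22] Ghadimi E, Feyzmahdavian HR, Johansson M. Global convergence of the heavy-ball method for convex optimization. In: European Control Conference; 2015. p. 310–315.

[23] Sun T, Yin P, Li D, et al. Non-ergodic convergence analysis of heavy-ball algorithms. In: Proceedings of the AAAI Conference on Artificial Intelligence. Vol. 33; 2019. p. 5033–5040.

[24] Upadhyaya M, Banert S, Taylor AB, Giselsson P. Automated tight Lyapunov analysis for first-order methods. Math Program. 2025;209:133–170.

[25] Lessard L, Recht B, Packard A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim. 2016;26:57–95.
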